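\documentclass[aps,prx,onecolumn,amsmath,amssymb,nofootinbib,10pt]{revtex4-2}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathtt{M}}
\newcommand{\hm}{\hat{\mu}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Recovering the prior from the sufficient statistic in maximum entropy models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
E-values for maximum entropy models were recently constructed by Giuffrida, Garlaschelli and Gr\"unwald. Their asymptotic analysis rests on a theorem about the Bayesian marginal likelihood: for any continuous positive prior, the average of $m$ sufficient statistics falls in a convex set with the prior probability of that set, up to an error $O(\log m/m)$. We show that the theorem is false in this generality, and we give a short elementary proof of its sharp form. The error is $O(m^{-1}+m^{-1/2}\omega(m^{-1/2}))$, where $\omega$ is the local modulus of continuity of the prior. This gives the stated rate for log-Lipschitz priors, and no weaker modulus suffices. For locally Lipschitz priors, including all beta priors on $2\times k$ contingency tables, the logarithm disappears. The proof uses Chebyshev's inequality, the tangent planes of one convex function, and integration by parts.
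\end{abstract}

\maketitle

\section{Introduction}

E-values measure evidence against a null hypothesis in a way that remains valid when studies are combined or continued~\cite{safe}. Giuffrida, Garlaschelli and Gr\"unwald~\cite{GGG} brought them to maximum entropy models (MEMs), and their construction has since inspired further work on contingency tables~\cite{tables}. They find the optimal e-variable under hard (\emph{microcanonical}) constraints and use it to approximate the optimal one under soft (\emph{canonical}) constraints.

The approximation is supported by Theorem~1 of~\cite{GGG}.\footnote{Statements and numbering refer to the arXiv version of September 2025. We have not compared them with the journal version.} Draw a mean-value parameter $\mu$ from a prior density $w$, draw $m$ independent observations from the corresponding canonical distribution, and let $\hm$ be the average of their sufficient statistics. The theorem asserts that
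\begin{equation}\label{eq:claim}
\Delta_m(w,B):=\Pr(\hm\in B)-\Pr(\mu\in B)=O\!\left(\frac{\log m}{m}\right)
\end{equation}
for every continuous positive $w$ and every convex set $B$ that has non-empty interior and stays away from the boundary of the parameter space.

Our purpose is to give a simple proof of this result. As stated it cannot be proved, because \eqref{eq:claim} fails already for the Bernoulli model. We therefore keep all of its hypotheses, prove the best bound that they allow in terms of the modulus of continuity of $w$, and determine exactly which moduli guarantee \eqref{eq:claim}.

The closest earlier results concern the Bernoulli model, where the question is that of the rate in de Finetti's theorem. Mnatsakanov~\cite{Mn} obtained the rate $1/m$ in Kolmogorov distance for Lipschitz densities. Dolera and Favaro~\cite{DF} used Edgeworth expansions to allow the derivative to diverge at the endpoints. Mijoule, Peccati and Swan~\cite{MPS} worked in Wasserstein distance and showed that every power between $m^{-1}$ and $m^{-1/2}$ occurs for some prior. These bounds extend to the boundary of the parameter space, which ours does not, but they are one-dimensional. We know of no earlier proof of the rate $1/m$, or of $\log m/m$, for convex sets in a general MEM.

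Section~\ref{sec:setting} recalls the setting. Section~\ref{sec:main} gives the counterexample (\ref{sec:false}) and the corrected theorem (\ref{sec:true}), and section~\ref{sec:tables} applies the latter to contingency tables. Complete proofs of the two theorems are in the Supplementary Materials.

\section{Introduction to the microcanonical approximation}
\label{sec:setting}

Let $\mathcal X$ be a finite set and $\mathbf c:\mathcal X\to\mathbb R^d$ a sufficient statistic whose range $\mathcal C$ lies in no hyperplane. The canonical MEM consists of the distributions $e^{-\theta\cdot\mathbf c(\mathbf x)}/Z(\theta)$, $\theta\in\mathbb R^d$. We use the standard fact~\cite{BN} that the map from $\theta$ to the mean $\mu$ of $\mathbf c$ is a diffeomorphism onto the interior $\M$ of the convex hull of $\mathcal C$. Its Jacobian is $-\Sigma$, where $\Sigma=\Sigma(\mu)$ is the positive definite covariance matrix of $\mathbf c$. If $P_\mu$ denotes the distribution with mean $\mu$, the chain rule gives $\nabla_\mu\log P_\mu(\mathbf x)=\Sigma^{-1}(\mathbf c(\mathbf x)-\mu)$.

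For an i.i.d.\ sample $\mathbf x_1,\dots,\mathbf x_m$ from $P_\mu$, put $X_j=\mathbf c(\mathbf x_j)$ and $\hm=(X_1+\dots+X_m)/m$. Differentiating a finite sum, and then using the symmetry of the sample, we obtain for every function $F:\mathbb R^d\to\mathbb R$
\begin{equation}\label{eq:score}
\Sigma\,\nabla_\mu\E_\mu[F(\hm)]
=m\,\E_\mu[(\hm-\mu)F(\hm)]
=m\,\E_\mu[(X_1-\mu)F(\hm)].
\end{equation}

\begin{definition}[Regular priors and INECCSI sets~\cite{GGG,MDL}]
A prior density on $\M$ is \emph{regular} if it is continuous and strictly positive. A set $B\subset\M$ is \emph{INECCSI} if it is convex, its interior is non-empty, and its closure $\bar B$ is a compact subset of $\M$.
\end{definition}

The wording in~\cite{GGG} asks for the interior itself to be compact; we follow the meaning used in the example and the proof given there. The error in \eqref{eq:claim} can now be written as
\begin{equation}\label{eq:delta}
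\Delta_m(w,B)=\int_\M w(\mu)\,\delta(\mu)\,d\mu,
\qquad
\delta(\mu):=P_\mu(\hm\in B)-\one_B(\mu).
\end{equation}

To see why it matters for testing, let $\bar P_1>0$ be a distribution representing the alternative, and let $q$ be obtained by averaging $\bar P_1$ over each level set of the null statistic. The microcanonical e-variable of~\cite{GGG} is $S=\bar P_1/q$. A variable $E\ge0$ is an e-variable for the microcanonical null exactly when its average on every level set is at most one, and $S$ has average one. Every such $E$ satisfies $\E_{\bar P_1}[E/S]=\E_q[E]\le1$, so $S$ maximizes $\E_{\bar P_1}[\log E]$ by Jensen's inequality (this is the numeraire argument of~\cite{LRR}). Canonical null distributions are constant on level sets, so $S$ is valid for them too.

None of this depends on \eqref{eq:claim}. That estimate enters only in arguing that $q$ resembles a canonical Bayesian mixture, which calls for comparing the law of a sufficient statistic with a prior.

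\subsection*{Example A}
Take the Bernoulli model, so that $\M=(0,1)$, with $B=[1/4,1/2]$ and the uniform prior $u$. Since $\int_0^1\binom mj\mu^j(1-\mu)^{m-j}d\mu=1/(m+1)$, the count $m\hm$ is uniform on $\{0,\dots,m\}$. The interval $[m/4,m/2]$ contains $m/4+O(1)$ integers, so $\Delta_m(u,B)=O(1/m)$. When $4$ divides $m$, the error is exactly $3/(4(m+1))$.

\section{Convergence of the sufficient statistic}
\label{sec:main}

\subsection{Continuity of the prior is not enough}
\label{sec:false}

The argument in section~S4 of~\cite{GGG} discards the points whose \emph{squared} distance from the boundary of $B$ is at most $a\log m/m$, and counts their prior mass as $O(\log m/m)$. That layer has thickness, and hence mass, of order $\sqrt{\log m/m}$. The next example shows that no other argument can close the gap.

\subsection*{Example B (continued from Example A)}
Keep $B=[1/4,1/2]$ and take the regular prior
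\begin{equation}
w(\mu)=a\Big(1+\sqrt{\max\{\mu-\tfrac12,0\}}\Big),
\end{equation}
where $a>0$ normalizes. The square root vanishes on $B$, so the substitution $\mu=1/2+t/\sqrt m$ in \eqref{eq:delta} gives
\begin{equation}
\Delta_m(w,B)=a\,\Delta_m(u,B)+a\,m^{-3/4}\int_0^{\sqrt m/2}\sqrt t\;P_{1/2+t/\sqrt m}(\hm\in B)\,dt .
\end{equation}
The first term is $O(1/m)$ by Example~A. For fixed $t$, the central limit theorem for triangular arrays shows that the probability in the integrand tends to $\Pr(N\ge2t)$, with $N$ standard normal. By Fatou's lemma,
\begin{equation}
\liminf_{m\to\infty}m^{3/4}\Delta_m(w,B)\ \ge\ a\int_0^\infty\sqrt t\,\Pr(N\ge2t)\,dt\ >\ 0 .
\end{equation}
This contradicts \eqref{eq:claim}.

\subsection{The sharp rate}
\label{sec:true}

Given an INECCSI set $B$, fix any compact $K\subset\M$ whose interior contains $\bar B$, and let
\begin{equation}
\omega(h):=\max\{|w(\mu)-w(\mu')|:\ \mu,\mu'\in K,\ |\mu-\mu'|\le h\}.
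\end{equation}

\begin{theorem}\label{thm:upper}
For every canonical MEM as above, every regular prior $w$ and every INECCSI set $B$, there is a constant $C$ such that, for all $m\ge1$,
\begin{equation}\label{eq:main}
|\Delta_m(w,B)|\le C\left(\frac1m+\frac{\omega(m^{-1/2})}{\sqrt m}\right).
\end{equation}
\end{theorem}

Thus the rate is governed by the variation of the prior near $B$, on the scale of the fluctuations of $\hm$. In particular, the error is
\begin{itemize}
\item $O(1/m)$ if $w$ is Lipschitz near $\bar B$;
\item $O(\log m/m)$, as in \eqref{eq:claim}, if $w$ is log-Lipschitz there, that is, $\omega(h)=O(h\log(1/h))$ as $h\to0$;
\item $o(m^{-1/2})$ for every regular prior.
\end{itemize}

The proof is in section~\ref{sec:proof1}. Its first step is one application of Chebyshev's inequality and gives $O(m^{-1/2})$. This step alone improves on what the argument of~\cite{GGG} yields, without Csisz\'ar's inequality, coverings by half-spaces or bounds on the Kullback--Leibler divergence.

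To go below $m^{-1/2}$, the mass that leaves $B$ must cancel against the mass that enters it. The idea is to use a convex function $\Phi$ whose tangent plane at $y$ has height exactly $\one_B(y)$ above the origin. Gaps between $\Phi$ and its tangent planes are nonnegative, so it suffices to compute their expectations. No normal approximation, lattice structure or smoothness of the boundary of $B$ is needed.

The other devices are classical. Resampling one observation is Stein's exchangeable pair~\cite{Stein}, and the estimate we draw from it extends the relation between derivatives of Bernstein polynomials and Kantorovich polynomials~\cite{Lorentz}. Integrating \eqref{eq:score} by parts in the parameter follows the computation of posterior means by Diaconis and Ylvisaker~\cite{DY}.

\paragraph*{Can the bound be improved?}
Example~A shows that the first term of \eqref{eq:main} is needed. The second is needed in every model and for every set, as we prove in section~\ref{sec:proof2}.

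\begin{theorem}\label{thm:lower}
Let $\phi:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $\phi(0)=0$. For every canonical MEM as above and every INECCSI set $B$, there are a regular prior $w$ and constants $c,C>0$ such that $\omega\le C\phi$ and, for all large $m$,
\begin{equation}
\Delta_m(w,B)\ge c\,\frac{\phi(m^{-1/2})}{\sqrt m}-\frac Cm .
\end{equation}
\end{theorem}

Together, the two theorems show that \eqref{eq:claim} holds for all regular priors with $\omega=O(\phi)$ if and only if $\phi(h)=O(h\log(1/h))$ as $h\to0$.

\section{Application to contingency tables}
\label{sec:tables}

Consider a $2\times k$ table with a fixed number $k\ge2$ of groups, each of size $m$. The alternative is a MEM with $\M=(0,1)^k$, and $\hm$ lists the frequencies of ones in the groups. A product of beta densities with arbitrary positive parameters is smooth on $\M$. Theorem~\ref{thm:upper} therefore gives an error $O(1/m)$ on every INECCSI set, also for Jeffreys' prior.

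On the null, the pseudo approximation of~\cite{GGG} uses as prior the density of the average of the $k$ independent beta variables. If all beta parameters are at least one, each beta density is bounded and of bounded variation on $\mathbb R$, so their convolution is Lipschitz. The error is again $O(1/m)$.

For these priors, then, \eqref{eq:claim} is true even without the logarithm. As the authors of~\cite{GGG} point out, estimates for probabilities of sets do not by themselves imply that the microcanonical and canonical e-powers agree asymptotically, and we do not prove that here.

\section{Conclusion}

The normalized sufficient statistic of a MEM reproduces the prior probability of an INECCSI set with error $O(1/m)$ when the prior is locally Lipschitz. The rate $\log m/m$ corresponds to log-Lipschitz priors, and continuity alone guarantees only $o(m^{-1/2})$. Our constants depend on the dimension and on the distance from the set to the boundary of $\M$. Controlling this dependence would be a natural next step toward tables with a growing number of groups.

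\newpage
\begin{center}
\textbf{\large Supplementary Materials}
\end{center}
\setcounter{equation}{0}
\setcounter{section}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHequation}{S\arabic{equation}}
\renewcommand{\theHsection}{S\arabic{section}}

\section{Proof of Theorem~\ref{thm:upper}}
\label{sec:proof1}

Constants $C$ may change from line to line but never depend on $m$ or $\mu$. After adding a constant vector to $\mathbf c$, we may assume that $0$ is interior to $B$. The gauge $g(y):=\inf\{t>0:y\in tB\}$ is then convex, positively homogeneous and Lipschitz, say with constant $L$, and $\{g<1\}\subset B\subset\{g\le1\}=\bar B$.

\paragraph{Size of $\delta$.}
If exactly one of $\mu$ and $\hm$ lies in $B$, then $|g(\mu)-1|\le|g(\mu)-g(\hm)|\le L|\hm-\mu|$. Since $\E_\mu|\hm-\mu|^2\le C/m$ on all of $\M$, Chebyshev's inequality gives the first bound in
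\begin{equation}\label{eq:size}
|\delta(\mu)|\le\min\left\{1,\frac{C}{m\,(g(\mu)-1)^2}\right\},
\qquad
\int_\M|\delta|\le\frac C{\sqrt m}.
\end{equation}
The second follows because $g$ is bounded on $\M$, $\vol\{g\le t\}=t^d\vol B$, and $\int_{\mathbb R}\min\{1,1/(ms^2)\}\,ds=4/\sqrt m$.

\paragraph{Tangent planes.}
Let $\Phi:=\max\{1,g\}$. Put $v(y)=0$ for $y\in B$, and let $v(y)$ be a subgradient of $g$ at $y$ for $y\notin B$. In the second case $\Phi(y)=g(y)=y\cdot v(y)$ by homogeneity. Hence $|v|\le L$ and, for all $y$ and $z$,
\begin{equation}\label{eq:tangent}
\Phi(z)\ge\Phi(y)+(z-y)\cdot v(y),
\qquad
\one_B(y)=\Phi(y)-y\cdot v(y).
\end{equation}
Define the smooth functions
\[
H(\mu):=\E_\mu[\Phi(\hm)],\qquad
V(\mu):=\E_\mu[v(\hm)],\qquad
R(\mu):=\E_\mu[(\hm-\mu)\cdot v(\hm)],
\]
and the locally Lipschitz function $J:=H-\Phi$. Jensen's inequality, and the inequality in \eqref{eq:tangent} with $y=\hm$ and $z=\mu$, give
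\begin{equation}\label{eq:jensen}
0\le J\le R .
\end{equation}
The identity in \eqref{eq:tangent} gives $P_\mu(\hm\in B)=H-R-\mu\cdot V$. It also gives $\one_B(\mu)=\Phi-\mu\cdot\nabla\Phi$ wherever $\Phi$ is differentiable. Subtracting, we have almost everywhere
\begin{equation}\label{eq:decomp}
\delta=J-R-\mu\cdot\nabla J+\mu\cdot(\nabla H-V).
\end{equation}

\paragraph{Resampling one observation.}
Let $X'$ be a copy of $X_1$ independent of the sample, and put $\hm':=\hm+(X'-X_1)/m$. Then $(X',\hm')$ has the same law as $(X_1,\hm)$. By \eqref{eq:tangent},
\[
D:=m\big[\Phi(\hm')-\Phi(\hm)\big]-(X'-X_1)\cdot v(\hm)\ \ge\ 0 .
\]
The independence of $X'$ and \eqref{eq:score} yield
\begin{align*}
\E_\mu[D]&=\E_\mu[(X_1-\mu)\cdot v(\hm)]=R,\\
\E_\mu[(X'-\mu)D]&=m\,\E_\mu[(X_1-\mu)\Phi(\hm)]-\Sigma V=\Sigma\,(\nabla H-V).
\end{align*}
Since $D\ge0$, $X'-\mu$ is bounded, and $\Sigma^{-1}$ is bounded on $K$, it follows that
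\begin{equation}\label{eq:grad}
|\nabla H-V|\le CR\quad\text{on }K .
\end{equation}

\paragraph{Integration by parts.}
Applying \eqref{eq:score} to each coordinate of $v$ gives $mR=\sum_{i,j}\Sigma_{ij}\,\partial_jV_i$. Fix a smooth $\psi\ge\one_K$ with compact support in $\M$. As $R\ge0$ and $|V|\le L$,
\begin{equation}\label{eq:R}
\int_KR\le\int\psi R=-\frac1m\sum_{i,j}\int V_i\,\partial_j(\psi\,\Sigma_{ij})\le\frac Cm .
\end{equation}
Now let $f$ be smooth and supported in the interior of $K$. Multiply \eqref{eq:decomp} by $f$ and use $-\int f\,\mu\cdot\nabla J=\int J\operatorname{div}(f\mu)$. By \eqref{eq:jensen}, \eqref{eq:grad} and \eqref{eq:R}, with constants independent of $f$,
\begin{equation}\label{eq:smooth}
\left|\int f\delta\right|\le C\big(\|f\|_\infty+\|\nabla f\|_\infty\big)\int_KR
\le\frac Cm\big(\|f\|_\infty+\|\nabla f\|_\infty\big).
\end{equation}

\paragraph{Smoothing the prior.}
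Fix a smooth $\chi$ with values in $[0,1]$, supported in the interior of $K$ and equal to one near $\bar B$. Since $|\Delta_m|\le1$, we may assume that $h:=m^{-1/2}$ is small. Let $w_h$ be the convolution of $w$ with a standard mollifier of radius $h$. On the support of $\chi$ we have $|w_h|\le C$ and $|w-w_h|\le\omega(h)$. We also have $|\nabla w_h|\le C\omega(h)/h$ there, because the gradient of the mollifier integrates to zero. Write
\[
\Delta_m(w,B)=\int(1-\chi)\,w\,\delta+\int\chi\,(w-w_h)\,\delta+\int\chi\,w_h\,\delta .
\]
Where $\chi\ne1$, the function $g-1$ is bounded away from zero, so the first term is $O(1/m)$ by \eqref{eq:size} and $\int w=1$. The second is $O(\omega(h)/\sqrt m)$, again by \eqref{eq:size}. The third is $O\big((1+\omega(h)/h)/m\big)$ by \eqref{eq:smooth}. Since $1/(hm)=1/\sqrt m$, this proves \eqref{eq:main}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}
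\label{sec:proof2}

Keep the notation of section~\ref{sec:proof1}, and let $w:=a\,(1+\phi(\Phi-1))$ on $\M$, where $a>0$ normalizes. This prior is regular. Concavity and $\phi(0)=0$ give $\omega(s)\le a\,\phi(Ls)\le a\max\{1,L\}\,\phi(s)$ for all $s\ge0$. Since $\Phi=1$ on $B$,
\begin{equation}\label{eq:lowersplit}
\Delta_m(w,B)=a\int_\M\delta+a\int_{\M\setminus B}\phi\big(g(\mu)-1\big)\,P_\mu(\hm\in B)\,d\mu .
\end{equation}
The first term is $O(1/m)$, by Theorem~\ref{thm:upper} for the uniform prior. The second has a nonnegative integrand, so it is at least the contribution of the shell $A_m:=\{1+h\le g\le1+2h\}$, where $h=m^{-1/2}$. For large $m$ this shell lies in $K$. Its volume is at least $h\vol B$, and $\phi(g-1)\ge\phi(h)$ on it. It therefore suffices to bound $P_\mu(\hm\in B)$ from below by a positive constant on $A_m$.

Let $\mu\in A_m$ and $h\le1/3$. If $|\hm-(1-3h)\mu|<h/L$, then $g(\hm)<(1-3h)(1+2h)+h<1$, so $\hm\in B$. Thus
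\begin{equation}
P_\mu(\hm\in B)\ge P_\mu\big(\,|\sqrt m\,(\hm-\mu)+3\mu|<1/L\,\big).
\end{equation}
The right-hand side is bounded away from zero, uniformly over $\mu\in K$ and large $m$. Otherwise, by compactness, it would tend to zero along some sequence $m_n\to\infty$, $\mu_n\to\mu_*\in K$. The summands of $\hm$ are uniformly bounded and $\Sigma(\mu_n)\to\Sigma(\mu_*)$, so by the Lindeberg--Feller theorem $\sqrt{m_n}(\hm-\mu_n)+3\mu_n$ converges in law to the normal distribution with mean $3\mu_*$ and covariance $\Sigma(\mu_*)$. That distribution gives positive mass to every open ball, a contradiction. \hfill$\square$

\end{document}
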